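# Iterated Correlation Maximization from an Arbitrary Prior: Sharp Thresholds under Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Cui and Liu recover a structured signal by minimizing a norm minus $\kappa$ times the correlation with the normalized leading part of a similar signal. This paper studies how far the requirement of similarity can be removed when each solution serves as the next prior. The measurements are Gaussian and the results are asymptotic.

For vectors with $s\ll l$ nonzero blocks among $l$ blocks of length $k\gg\log l$, noiseless recovery from every initial prior holds above $\alpha(\kappa)ks$ measurements, where
$$\alpha(\kappa)=\max\Big\{1+(1-\kappa)^2,\ \kappa^2+\frac{2\kappa}{1+\kappa}\Big\}.$$
For fixed $s$ and equal block norms, a prior depending on the measurement matrix shows that this is sharp. The best constant, about $1.146$, is attained at $\kappa=(\sqrt5-1)/2$.

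For matrices whose rank is much smaller than both dimensions, and for $\kappa\le1/6$, the threshold from an arbitrary prior equals the threshold from a perfect one. For $n\times n$ matrices of rank $r$ it is $43nr/9$ at $\kappa=1/6$, against $6nr$ for nuclear norm minimization. The number of rounds is logarithmic in the condition number, and recovery is stable under bounded noise.

## I. Introduction

Consider the recovery of a structured signal $x^\star\in\mathbb R^n$ from
$$y=Ax^\star+\text{noise},\qquad \|\text{noise}\|_2\le\delta,$$
where $A\in\mathbb R^{m\times n}$ has independent standard Gaussian entries. The standard procedure minimizes a structure-promoting norm $\|x\|_{\rm sig}$ subject to $\|y-Ax\|_2\le\delta$, and its threshold is known [2], [3]. With the $\ell_{2,1}$-norm, a few long blocks require about $2ks$ measurements. With the nuclear norm, an $n\times n$ matrix of small rank $r$ requires about $6nr$.

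Zhang, Cui and Liu [1] lower these counts with the help of a prior $\phi$ that resembles $x^\star$. Their rules (B1) and (L1) lead to
$$\min_x\ \|x\|_{\rm sig}-\kappa\langle d(\phi),x\rangle\quad\text{s.t.}\quad\|y-Ax\|_2\le\delta,\tag{1}$$
with $0\le\kappa<1$. For blocks, $d(\phi)$ keeps the $s$ largest blocks of $\phi$ and normalizes each of them. (The formula printed in (B1) has $x^\star$ where $\phi$ is evidently meant.) For matrices, $d(\phi)$ replaces the $r$ largest singular values by one and the others by zero. The guarantees in [1] improve on the standard procedure when the prior is accurate and independent of $A$.

A solution of (1) can itself be used as a prior. This gives the iteration
$$x^0=\phi,\qquad x^{j}\ \text{solves (1) with prior }x^{j-1}.\tag{2}$$
With $\kappa=1$, this is the truncated nuclear norm heuristic of Hu et al. [4]. It belongs to the difference-of-convex methods studied in [5], and a related correction step is analyzed in [6]. Guarantees for nonconvex low-rank programs are usually stated through restricted isometry or restricted convexity constants, as in the recent sharp results of [7]. Such conditions do not locate the Gaussian threshold.

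Other work goes below the convex threshold by different means. Two-step reweighted $\ell_1$ minimization does so for suitable amplitude distributions [8]. Message passing approaches the number of degrees of freedom for long blocks [9], and empirically for matrices [10]. These results concern algorithms with a prescribed start. To our knowledge, no sharp threshold was known for (2), or for the absence of spurious local minima of the penalty that it decreases.

In this paper the initial prior is arbitrary. It may be wrong, it may depend on $A$, or it may be the output of the standard procedure, in which case no side information is used. We prove two results.

- **Few long blocks, no noise.** Every prior leads to $x^\star$ above $\alpha(\kappa)ks$ measurements. For $\kappa\le(\sqrt5-1)/2$ this is also the threshold of a perfect prior. For larger $\kappa$, fixed $s$ and equal block norms, we construct priors that trap the iteration below $\alpha(\kappa)ks$. Hence no fixed $\kappa$ tolerates all priors and signals with a constant below $(9-3\sqrt5)/2$.
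- **Matrices of small rank, $\kappa\le1/6$.** The count that the second bound of [1, Lemma 3] gives for a perfect prior is sufficient from every prior, for all singular values of the signal. It is also necessary.

Section II collects the tools. Section III gives the guarantees and lower bounds, Section IV interprets them, and Section V concludes. The technical lemmas are proved in the Appendix.

## II. Preliminaries

"With high probability" means with probability tending to one along the sequence of problems considered. For matrices, $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|$ is the spectral norm. The parameter $\kappa$ is fixed, and $w=1-\kappa$.

### A. Directions and Fixed Points

The *components* of $x$ are its block norms or its singular values. The signal has exactly $s$ nonzero components, with $s=r$ for matrices. The largest and smallest of them are $a_{\max}$ and $a_{\min}$.

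In forming $d(x)$, ties are broken arbitrarily and zero components are dropped. Thus $\|d(x)\|_2\le\sqrt s$, and $\langle d(x),x\rangle\ge\langle d(x')  ,x\rangle$ for every $x'$. Put $d^\star=d(x^\star)$ and
$$f_d(x)=\|x\|_{\rm sig}-\kappa\langle d,x\rangle,\qquad F(x)=f_{d(x)}(x).$$
Then $f_d\ge F\ge w\|\cdot\|_{\rm sig}$ for every $d=d(x')$.

A feasible $x$ is a *fixed point* if it minimizes $f_{d(x)}$ over the feasible set for some choice of $d(x)$. Every local minimizer of $F$ on that set is a fixed point. A *run* is any sequence obeying (2). It *succeeds* if $x^j=x^\star$ for all large $j$.

### B. Gaussian Comparison

**Fact 1** (Gordon [11]; see also [12]). *Let $G\in\mathbb R^{p\times q}$, $g\in\mathbb R^p$ and $g'\in\mathbb R^q$ be independent and standard Gaussian. Let $\psi$ be continuous on a compact set $\mathcal P\subset\mathbb S^{q-1}\times\mathbb R^p$. Then*
$$\mathbb P\Big\{\min_{(h,z)\in\mathcal P}\big(\|Gh-z\|_2+\psi\big)\le0\Big\}\le2\,\mathbb P\Big\{\min_{(h,z)\in\mathcal P}\big(\|g-z\|_2-\langle g',h\rangle+\psi\big)\le0\Big\}.$$

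**Fact 2** (see [14], [15]). *Let $G\in\mathbb R^{p\times q}$ be standard Gaussian with $p\ge q$. For sets $\mathcal E_1,\mathcal E_2$ of unit vectors, $\mathbb E\sup_{u\in\mathcal E_1,v\in\mathcal E_2}u^TGv$ is at most the sum of their Gaussian widths. The supremum exceeds its mean by $\tau$ with probability at most $e^{-\tau^2/2}$. All singular values lie within $\sqrt q+\tau$ of $\sqrt p$ with probability at least $1-2e^{-\tau^2/2}$. If $q\to\infty$ and $q/p$ has a positive limit, their normalized squares obey the Marchenko–Pastur law.*

The following consequence controls both the kernel and the row space of $A$. Montanari and Zhou [13] use Gordon's inequality in the manner of (4).

**Lemma 1.** *Let $\mathcal M\subset\mathbb R^n$ be compact and contain a standard Gaussian vector with high probability, and let $\omega\to\infty$. With high probability, all $h\in\mathbb R^n$ and all unit $\nu\in\mathbb R^m$ satisfy*
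$$\|Ah\|_2+\max_{\xi\in\mathcal M}\langle\xi,h\rangle\ge(\sqrt m-\omega)\|h\|_2,\tag{3}$$
$$\operatorname{dist}(A^T\nu,\mathcal M)\le\sqrt m+\omega.\tag{4}$$

*Proof.* For (3), apply Fact 1 to $A$ with $z=0$ and $\psi=\max_{\mathcal M}\langle\xi,h\rangle-\sqrt m+\omega$. For (4), apply it to $A^T$ with $\psi=0$, letting $z$ range over increasing compact subsets of $\{\operatorname{dist}(\cdot,\mathcal M)\ge\sqrt m+\omega\}$. In both cases the event on the right requires that the Gaussian vector in $\mathbb R^n$ miss $\mathcal M$, or that the norm of the one in $\mathbb R^m$ differ from $\sqrt m$ by at least $\omega$. ∎

## III. Performance Guarantees and Lower Bounds

We first give two deterministic criteria for (2), and then apply them to block-sparse vectors and low-rank matrices.

**Theorem 1.**

*(a) Let $0<c\le1$ and $\epsilon>0$. Suppose that for every $x$, every choice of $d(x)$ and every $v\in\partial\|x\|_{\rm sig}$, the vector $h=x-x^\star$ satisfies*
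$$\langle v-\kappa d(x),h\rangle\ge c\sqrt s\,\|h\|_2\quad\text{or}\quad\|Ah\|_2\ge\epsilon\|h\|_2.\tag{5}$$
*Then every run obeys, for $j\ge1$,*
$$\|x^j-x^\star\|_2\le\frac2c\max\Big\{(1+c/2)^{1-j}\|x^\star\|_2,\ \frac{2\delta}{\epsilon}\Big\}.$$
*If $\delta=0$, then $x^j=x^\star$ whenever $(1+c/2)^{j-1}>16a_{\max}/(c^2a_{\min})$.*

*(b) Let $\delta=0$. Suppose that every feasible point has at least $s$ nonzero components and that no $x\ne x^\star$ is a fixed point. Suppose also that the directional derivative of $f_{d^\star}$ at $x^\star$ is positive along every nonzero $h\in\ker A$. Then every run succeeds.*

*Proof.* Write $d^j=d(x^j)$ and $h^j=x^j-x^\star$.

(a) Let $\Delta_j=\langle d^\star-d^j,x^\star\rangle$. Expanding $x^\star$ in its components gives $\Delta_j\ge a_{\min}(s-\langle d^j,d^\star\rangle)$. Together with $\langle d^j-d^\star,x^j\rangle\ge0$, this yields
$$\tfrac12a_{\min}\|d^j-d^\star\|_2^2\le\Delta_j\le\langle d^j-d^\star,h^j\rangle\le2\sqrt s\,\|h^j\|_2.\tag{6}$$
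Since $x^j$ is optimal and $x^\star$ is feasible, some $v\in\partial\|x^j\|_{\rm sig}$ has $\langle v-\kappa d^{j-1},h^j\rangle\le0$. Therefore
$$\langle v-\kappa d^j,h^j\rangle\le\kappa\langle d^{j-1}-d^j,h^j\rangle\le\kappa(\Delta_{j-1}-\Delta_j).\tag{7}$$

If the second alternative in (5) holds, then $\|h^j\|_2\le2\delta/\epsilon$. Otherwise $h^j\ne0$, and (5)–(7) give
$$\Delta_{j-1}-\Delta_j\ge c\sqrt s\,\|h^j\|_2\ge c\Delta_j/2.$$
By induction, $\Delta_j\le2\sqrt s\max\{(1+c/2)^{-j}\|x^\star\|_2,\,2\delta/\epsilon\}$, and the error bound follows.

If $\delta=0$ and $h^j\ne0$, the first inequality in (7) gives $c\sqrt s\le\|d^j-d^{j-1}\|_2$. By (6),
$$c^2s\le8\Delta_{j-1}/a_{\min}\le16s(1+c/2)^{1-j}a_{\max}/a_{\min}.$$
This proves the last claim.

(b) For $j\ge1$ we have $F(x^{j+1})\le f_{d^j}(x^{j+1})\le F(x^j)$, so the run is bounded. Let $(x,d)$ be a limit point of $(x^j,d^j)$. Since $x$ has at least $s$ nonzero components, $d$ is a choice of $d(x)$.

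For feasible $x'$, we have $f_{d^j}(x')\ge F(x^{j+1})\ge F(x)$, and hence $f_d(x')\ge f_d(x)$. So $x$ is a fixed point, which forces $x^j\to x^\star$ and $d^j\to d^\star$.

By compactness, the directional derivative is at least $c'\|h\|_2$ on $\ker A$ for some $c'>0$. Once $\|d^j-d^\star\|_2<c'$, the only minimizer of $f_{d^j}$ is $x^\star$. ∎

*Remark 1.* The priors $x^1,x^2,\dots$ depend on $A$, so a width bound for one fixed tangent cone does not apply to them. The hypotheses of Theorem 1 cover all possible iterates at once.

### A. Block-Sparse Vectors

Let $x=(x_1,\dots,x_l)$ with $x_b\in\mathbb R^k$, and let $I$ be the set of the $s$ nonzero blocks of $x^\star$. In this subsection,
$$\delta=0,\qquad s/l\to0,\qquad k/\log l\to\infty,\qquad m/(ks)\to\alpha\in(0,\infty).\tag{8}$$

For a set $T$ of $s$ blocks, put $\|x\|_T=\sum_bw_b\|x_b\|_2$, where $w_b=w$ on $T$ and $w_b=1$ elsewhere. Let $P_b$ be the orthogonal projection of $\mathbb R^k$ onto $(x_b^\star)^\perp$. It is the identity for $b\notin I$.

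**Lemma 2.** *Assume (8). With high probability the following holds for every $T$, every feasible minimizer $x$ of $\|\cdot\|_T$, and every $z\in\partial\|x\|_T$ in the row space of $A$. The error terms are uniform, and $J=I\cup T$.*

*(i) If $x=x^\star$, then $\alpha s\ge\sum_{b\in I}(1+w_b^2)-o(s)$.*

*(ii) Let $x\ne x^\star$ and $\alpha>1$. Rescale $x$ and $x^\star$ together so that $h=x-x^\star$ has $\|h\|_2^2=m/k$. There are unit vectors $\xi_b\perp x_b^\star$ with $P_bz_b=\|P_bz_b\|_2\,\xi_b$ such that $e_b=\xi_b-z_b-h_b$ satisfies*
$$\sum_{b\notin J}\|h_b\|_2^2+\sum_{b\in J}\|e_b\|_2^2=o(s).$$
*In particular,*
$$\alpha s=\sum_{b\in J}\|\xi_b-z_b\|_2^2+o(s).\tag{9}$$

*(iii) If $\alpha>1+w^2$, the directional derivative condition of Theorem 1(b) holds.*

Theorem 1 and Lemma 2 give the threshold.

**Theorem 2.** *Assume (8), let $0\le\kappa<1$, and put*
$$\alpha(\kappa)=\max\Big\{1+(1-\kappa)^2,\ \kappa^2+\frac{2\kappa}{1+\kappa}\Big\}.$$
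*Each of the following holds with high probability.*

*(a) If $\alpha>\alpha(\kappa)$, every run from every prior succeeds.*

*(b) If $\alpha<1+(1-\kappa)^2$, then $x^\star$ is not a fixed point, so no run succeeds.*

*(c) Suppose that $s$ is fixed and the nonzero blocks of $x^\star$ have equal norms. If $\alpha<\alpha(\kappa)$, there is a prior, depending on $A$, from which no run succeeds.*

*Proof.* A fixed point with at least $s$ nonzero blocks minimizes $\|\cdot\|_T$, where $T$ holds its $s$ largest blocks. Indeed, $\partial f_{d(x)}(x)=\partial\|x\|_T$. So (b) follows from Lemma 2(i) with $T=I$.

(a) Since $m\ge ks$, almost surely $y$ lies outside the column span of any $s-1$ blocks of $A$. By Theorem 1(b) and Lemma 2(iii), it remains to exclude a fixed point $x\ne x^\star$. We bound the terms of (9).

For $b\in I\cap T$, we have $\langle\xi_b,z_b\rangle\ge0$, so the term is at most $1+w^2$.

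For $b'\in T\setminus I$, we have $z_{b'}=w\xi_{b'}$. The term equals $\kappa^2$, and $\|x_{b'}\|_2\le\kappa+\|e_{b'}\|_2$.

Match each $b\in I\setminus T$ with a different $b'\in T\setminus I$. Then $\|x_b\|_2\le\|x_{b'}\|_2$ and
$$(1+\|x_b\|_2)z_b=x_b+z_b=x_b^\star+\xi_b-e_b.$$
Taking the inner product with $\xi_b$ gives
$$\langle\xi_b,z_b\rangle\ge\frac1{1+\kappa}-\|e_b\|_2-\|e_{b'}\|_2.$$
The term for $b$ is therefore at most $2\kappa/(1+\kappa)+2\|e_b\|_2+2\|e_{b'}\|_2$.

By Cauchy–Schwarz, $\sum_J\|e_b\|_2=o(s)$. Thus (9) gives $\alpha s\le\alpha(\kappa)s+o(s)$, a contradiction.

(c) By (b), we may assume $1<\alpha<\kappa^2+2\kappa/(1+\kappa)<2$. Choose $T$ disjoint from $I$, and let $x$ be any minimizer of $\|\cdot\|_T$. Lemma 2(i) shows that $x\ne x^\star$.

Rescale as in Lemma 2(ii). Since $s$ is fixed, $x_b+z_b=x_b^\star+\xi_b+o(1)$ on $J$, and all other blocks of $x$ are $o(1)$. The vector $z_b$ is the projection of $x_b+z_b$ onto the ball of radius $w_b$, and this projection is $1$-Lipschitz. Let $R$ be the common value of $\|x_b^\star+\xi_b\|_2$ on $I$. Then
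$$\begin{aligned}
b\in T:&\quad\|x_b\|_2=\kappa+o(1),&&\|\xi_b-z_b\|_2^2=\kappa^2+o(1),\\
b\in I:&\quad\|x_b\|_2=R-1+o(1),&&\|\xi_b-z_b\|_2^2=2-2/R+o(1).
\end{aligned}$$
Now (9) reads $\alpha=\kappa^2+2-2/R+o(1)$. The upper bound on $\alpha$ keeps $R-1$ below $\kappa$ by a fixed margin. So the $s$ largest blocks of every minimizer of $\|\cdot\|_T$ are exactly those in $T$.

Take one such minimizer $x$ as the prior. We have $f_{d(x)}\ge\|\cdot\|_T$, with equality at $x$, so the next iterate again minimizes $\|\cdot\|_T$. By induction the run never reaches $x^\star$. ∎

*Remark 2.* The first branch of $\alpha(\kappa)$ decreases and the second increases. They meet when $\kappa^2+\kappa=1$, so
$$\min_\kappa\alpha(\kappa)=\frac{9-3\sqrt5}2\approx1.146,\qquad\text{attained at }\kappa=\frac{\sqrt5-1}2.$$

*Remark 3.* In case (a), $x^\star$ is the only local minimizer of $F$ on the feasible set. The traps constructed in (c) are local minimizers too, because $F=\|\cdot\|_T$ near them.

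### B. Low-Rank Matrices

Let $X^\star=U\operatorname{diag}(a_1,\dots,a_r)V^T\in\mathbb R^{n_1\times n_2}$, with $a_1\ge\dots\ge a_r>0$ and $n_1\ge n_2$. Define
$$t=\sqrt{n_1}+\sqrt{n_2},\qquad m_\kappa=r(n_1+n_2)+(1-\kappa)^2rt^2.$$
When $r/n_2\to0$, this is asymptotically the second bound of [1, Lemma 3] for the perfect shift $\kappa UV^T$.

For unit vectors $p,q$, write $s_1=\|(I-UU^T)p\|_2$ and $s_2=\|(I-VV^T)q\|_2$. The main step is a deterministic inequality that holds at every matrix $X$.

**Lemma 3.** *Let $\gamma_1,\gamma_2>0$ with $\gamma_1+\gamma_2=1$, and suppose that $p^TGq\le\gamma_1s_1+\gamma_2s_2$ for all unit $p,q$. If $0\le\kappa\le1/6$, then every $X$ and every $Z\in\partial\|X\|_*-\kappa d(X)$ satisfy*
$$\langle G-Z,X-X^\star\rangle\le\sqrt{r(\gamma_1^2+\gamma_2^2+w^2)}\ \|X-X^\star\|_2.$$

**Lemma 4.** *Fix $\eta\in(0,1)$ and let $r/n_2\to0$. For a standard Gaussian $G$, put $G^\circ=G-UU^TGVV^T$. With high probability, $\|U^TGV\|_2\le\eta t\sqrt r$ and*
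$$p^TG^\circ q\le(\sqrt{n_1}+\eta t)s_1+(\sqrt{n_2}+\eta t)s_2\quad\text{for all unit }p,q.$$

Together with Theorem 1, these lemmas give the following result.

**Theorem 3.** *Let $r/n_2\to0$ and fix $\varepsilon\in(0,1)$.*

*(a) Let $0\le\kappa\le1/6$ and $\sqrt m\ge(1+\varepsilon)\sqrt{m_\kappa}$. With high probability, every run from every prior obeys, for $j\ge1$,*
$$\|X^j-X^\star\|_2\le\frac{10}\varepsilon\max\Big\{\Big(1+\frac\varepsilon{10}\Big)^{1-j}\|X^\star\|_2,\ \frac{16\delta}{\varepsilon\sqrt m}\Big\}.$$
*If $\delta=0$, then $X^j=X^\star$ for all $j\ge2+\frac{11}\varepsilon\log\frac{400a_1}{\varepsilon^2a_r}$.*

*(b) Let $0\le\kappa<1$, $\delta=0$ and $\sqrt m\le(1-\varepsilon)\sqrt{m_\kappa}$. With high probability $X^\star$ is not a fixed point, so no run succeeds.*

*Proof.* Set $\eta=\varepsilon/10$ and $\omega=\eta t\sqrt r$.

(a) Let $\mathcal M$ be the compact set of matrices with the two properties in Lemma 4. Put $t'=(1+2\eta)t$ and $H=X-X^\star$. For $G\in\mathcal M$, Lemma 3 applied to $G^\circ/t'$ gives
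$$\langle G,H\rangle\le t'\langle Z,H\rangle+(\sqrt{m_\kappa}+4\omega)\|H\|_2.$$
Since $m_\kappa\ge rt^2$ for $\kappa\le1/6$, we have $5\omega\le(\sqrt m-\sqrt{m_\kappa})/2$. Then (3) yields
$$\|AH\|_2+t'\langle Z,H\rangle\ge\tfrac12(\sqrt m-\sqrt{m_\kappa})\|H\|_2.$$
One of the two terms on the left is at least half the right side. So (5) holds with $c=\varepsilon/5$ and $\epsilon=\varepsilon\sqrt m/8$, and Theorem 1(a) applies.

(b) This part is a standard calculation in the spirit of [3]. Write $G$ in blocks $G_{11},G_{12},G_{21},G_{22}$ relative to $U,V$ and their complements. Let $\mathcal M$ consist of the matrices such that

- $\|G\|\le2t$ and $\|G_{11}\|_2\le\omega$;
- $\|G_{12}\|_2^2+\|G_{21}\|_2^2\ge(1-\eta)^2r(n_1+n_2)$;
- at least $9r/\eta^2$ singular values of $G_{22}$ are at least $(1-\eta)t$.

A Gaussian matrix lies in $\mathcal M$ with high probability. For the last property, pass to subsequences on which $n_2/n_1$ converges. Use the Marchenko–Pastur law if the limit is positive, and the bound on the least singular value if it is zero.

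If $X^\star$ is a fixed point, then $A^T\nu=\theta(wUV^T+W)$ for some unit $\nu$, some $\theta>0$, and some $W$ supported on the $22$ block with $\|W\|\le1$.

If $\theta\le(1-2\eta)t$, the $22$ block alone puts this matrix at distance at least $3t\sqrt r$ from $\mathcal M$. Otherwise the other three blocks put it at distance at least $(1-2\eta)\sqrt{m_\kappa}-\omega$. Since $rt^2/2\le m_\kappa\le2rt^2$, both cases contradict (4). ∎

*Remark 4.* For square matrices, $m_0=6nr$ and $m_{1/6}=43nr/9$. The iteration therefore saves a fifth of the measurements of nuclear norm minimization without any side information. The event in (a) depends on $X^\star$ only through $U$ and $V$. The constant $1/6$ is not claimed to be optimal.

## IV. Geometrical Interpretation

### A. Interpretation of the Block Threshold

Lemma 2 says that an incorrect fixed point looks like a denoised copy of the signal. Each block receives a unit perturbation orth ogonal to the signal and is then shrunk by $w_b$. The resulting squared error must equal $m/k$.

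A true block in $T$ contributes at most $1+(1-\kappa)^2$ to this error. A false block in $T$ survives with norm $\kappa$ and contributes $\kappa^2$. It can keep a true block out of $T$ only while the estimate of that block has norm at most $\kappa$. This limits the contribution of the missed block to $2\kappa/(1+\kappa)$. The two branches of $\alpha(\kappa)$ thus correspond to an entirely correct support and an entirely wrong one.

### B. Interpretation of the Low-Rank Threshold

Under the hypotheses of Theorem 3(a) with $\delta=0$, every $Z\in\partial\|X\|_*-\kappa d(X)$ at a feasible $X\ne X^\star$ has positive inner product with $X-X^\star$. By (7), each round that misses $X^\star$ strictly increases $\langle d(X^j),X^\star\rangle$. Maximizing the correlation with the current prior therefore raises the correlation with the unknown signal, however poor that prior is.

### C. Guidance for Choosing $\kappa$

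Table I evaluates the block formulas. The value $\kappa=0.95$, used in the experiments of [1], is nearly ideal for a perfect prior. With an arbitrary prior it guarantees little more than the standard procedure.

**Table I.** Thresholds for $m/(ks)$ under (8), for fixed $s$ and equal block norms.

| $\kappa$ | 0 | 0.5 | 0.618 | 0.8 | 0.95 |
|---|---|---|---|---|---|
| Perfect prior | 2 | 1.25 | 1.146 | 1.04 | 1.0025 |
| Every prior | 2 | 1.25 | **1.146** | 1.529 | 1.877 |

## V. Conclusion

Under Gaussian measurements, iterating the procedure of [1] removes the need for a similar signal over a range of $\kappa$, at no asymptotic cost in measurements. For few long blocks without noise, the range that works for all signals is exactly $\kappa\le(\sqrt5-1)/2$, and the best constant is $(9-3\sqrt5)/2$. For matrices of small rank, the range includes $\kappa\le1/6$.

Three questions are not settled here: the full range of $\kappa$ for matrices, the number of rounds in Theorem 2, and the threshold for short blocks, including ordinary sparse vectors.

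## Appendix

### A. Proof of Lemma 2

Put $\mu=m/k$ and $\zeta=(\log l/k)^{1/4}$. Let $\mathcal M_0$ be the set of vectors $g$ such that, for every $b$,
$$\big|\|P_bg_b\|_2-1\big|\le\zeta,\qquad\|g_b-P_bg_b\|_2\le\zeta.$$
Since $\zeta^2k/\log l\to\infty$, Gaussian concentration and a union bound show that Lemma 1 applies with $\mathcal M=\sqrt k\,\mathcal M_0$ and $\omega=\zeta\sqrt k$. From (3),
$$(\sqrt\mu-\zeta)\|h\|_2\le\sum_b\|P_bh_b\|_2+2\zeta\|h\|_{2,1}\qquad(h\in\ker A).\tag{10}$$

**Part (i).** Almost surely $y\ne0$, so $z\ne0$. Choose $\theta>0$ such that $\theta z=A^T\nu/\sqrt k$ for a unit $\nu$. For every block, choose a unit $\xi_b\perp x_b^\star$ with $P_bz_b=\|P_bz_b\|_2\,\xi_b$. Since $x_b$ is a nonnegative multiple of $z_b$, the vector $h=x-x^\star$ also satisfies $P_bh_b=\|P_bh_b\|_2\,\xi_b$.

A nearest point $g\in\mathcal M_0$ to $\theta z$ can be taken with $P_bg_b=\rho_b\xi_b$ and $|\rho_b-1|\le\zeta$. Replacing its blocks in $J$ by $\xi_b$ moves it by $O(\zeta\sqrt s)$. By (4), we obtain $\tilde\xi=(\rho_b\xi_b)_b$, now with $\rho_b=1$ on $J$, such that
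$$\|\tilde\xi-\theta z\|_2^2\le\mu+o(s).\tag{11}$$

The blocks outside $J$ give $(l-2s)(1-\zeta-\theta)_+^2=O(s)$, so $\theta\ge1-o(1)$. If $x=x^\star$, each $b\in I$ contributes $1+\theta^2w_b^2$ to (11). This proves (i).

**Part (ii).** The construction above and the bound $\theta\ge1-o(1)$ remain valid. Since $\langle z,h\rangle=0$,
$$\sum_{b\notin J}\|h_b\|_2\le\sum_{b\in J}\|h_b\|_2\le\sqrt{2s\mu}.$$
So $\|h\|_{2,1}=O(s)$, and (10) gives $\langle\tilde\xi,h\rangle\ge\mu-o(s)$. Put $\tilde e=\tilde\xi-\theta z-h$. By (11),
$$\|\tilde e\|_2^2=\|\tilde\xi-\theta z\|_2^2-2\langle\tilde\xi,h\rangle+\mu=o(s).\tag{12}$$

We next show that $\theta\le1+o(1)$. Suppose that $\theta\ge1+\eta$ for a fixed $\eta>0$. We have $\mu-o(s)\le\sum_b\tau_b$, where
$$\tau_b=2\langle\tilde\xi_b,h_b\rangle-\|h_b\|_2^2=\rho_b^2-\|\theta z_b+\tilde e_b\|_2^2.$$
There are four cases.

- If $b\in T$, then $\tau_b\le1$.
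- If $b\notin T$ and $x_b=0$, then $P_bh_b=0$ and $\tau_b\le0$.
- If $b\in I\setminus T$ and $x_b\ne0$, then $\|z_b\|_2=1$ and $\tau_b\le2\|\tilde e_b\|_2$.
- If $b\notin J$ and $x_b\ne0$, then eventually $\|\tilde e_b\|_2=\theta-\rho_b+\|h_b\|_2\ge\eta/2+\|h_b\|_2$. Hence $\tau_b\le4\|h_b\|_2\le4\|\tilde e_b\|_2^2/\eta$.

Summing and using (12) gives $\mu\le s+o(s)$, which contradicts $\alpha>1$. Thus $\theta=1+o(1)$, and (12) implies $\sum_J\|e_b\|_2^2=o(s)$.

Outside $J$ we have $\|h_b\|_2\le|\rho_b-\theta|+\|\tilde e_b\|_2$. Therefore
$$\sum_{b\notin J}\|h_b\|_2^2\le o(1)\|h\|_{2,1}+\|\tilde e\|_2\|h\|_2=o(s).$$

**Part (iii).** The directional derivative along $h$ is $\sum_{b\notin I}\|h_b\|_2+w\langle d^\star,h\rangle$. If it is nonpositive, then $\|h\|_{2,1}\le2\sqrt s\,\|h\|_2$ and
$$\sum_b\|P_bh_b\|_2\le\sum_{b\in I}\big(\|P_bh_b\|_2-w\langle d_b^\star,h_b\rangle\big)\le\sqrt{s(1+w^2)}\,\|h\|_2.$$
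For nonzero $h\in\ker A$ and $\alpha>1+w^2$, this contradicts (10). ∎

### B. Proof of Lemma 3

Put $\beta=\gamma_1\gamma_2\le1/4$, so that $\gamma_1^2+\gamma_2^2=1-2\beta$, and let $H=X-X^\star$. It suffices to prove
$$\Psi:=2\langle G-Z,H\rangle-\|H\|_2^2\le r(1-2\beta+w^2).\tag{13}$$
Multiplying $X$ and $X^\star$ by a common positive number leaves $Z$ and the hypothesis unchanged. Optimizing that number turns (13) into the lemma.

**Step 1: Singular values.** For $a>0$, define
$$E(a)=\sqrt{1+(a-\beta/a)_+^2}-1.$$
Let $M=UCV^T$ with $\|C\|\le a$, and put $c_i=\sqrt{1-s_i^2}$. Two applications of Cauchy–Schwarz give
$$p^T(G+M)q\le\gamma_1s_1+\gamma_2s_2+ac_1c_2\le\gamma_1s_1+\sqrt{\gamma_2^2+a^2c_1^2}\le\sqrt{(1+\gamma_1^2/a^2)(\gamma_2^2+a^2)}.$$
The last expression equals $\sqrt{1+(a-\beta/a)^2}$. Replacing $a$ by $\sqrt\beta$ when $a<\sqrt\beta$, we obtain $\|G+M\|\le1+E(a)$.

Subtracting the $j-1$ leading terms of $X^\star$ and using Weyl's inequality gives, for $j\le r$,
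$$\sigma_j(G+X^\star)\le1+E(a_j),\qquad\sigma_j(G+X^\star/2)\le1+E(a_j/2).\tag{14}$$
All later singular values are at most $\|G\|\le1$. The hypothesis also implies $\langle G,X^\star\rangle=0$.

**Step 2: Reduction to one variable.** Let $X=\sum_ix_ip_iq_i^T$, with $x_1\ge x_2\ge\dots$, be the singular value decomposition used for $d(X)$. Set
$$B=\sum_{i\le r}\min\{x_i/2,\kappa\}\,p_iq_i^T.$$
Every element of $\partial\|X\|_*$ has $(p_i,q_i)$ as a singular pair of value one whenever $x_i>0$. Hence $\|Z+B\|\le1$, and
$$\langle Z,X^\star\rangle\le\|X^\star\|_*-\langle B,X^\star\rangle.$$
Also $\langle Z,X\rangle=F(X)$. Expanding $\Psi$ therefore gives
$$\Psi\le2\langle X-2B,G+X^\star\rangle+4\langle B,G+X^\star/2\rangle-\|X\|_2^2-2F(X)+\sum_{j\le r}(2a_j-a_j^2).$$

The singular values of $X-2B$ are $\tilde x_i=(x_i-2\kappa)_+$ for $i\le r$ and $\tilde x_i=x_i$ for $i>r$. Moreover, $\|X-2B\|_*+2\|B\|_*=\|X\|_*$. By von Neumann's trace inequality and (14), there is an injection $\pi$ such that
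$$\Psi\le2\sum_{j\le r}E(a_j)\tilde x_{\pi(j)}+2\kappa\sum_{i\le r}x_i-\sum_ix_i^2+\sum_{j\le r}\big[4\kappa E(a_j/2)+2a_j-a_j^2\big].$$

We group the first three sums by $j$, writing $E=E(a_j)$ and $x=x_{\pi(j)}$.

If $\pi(j)\le r$, the group is
$$2E(x-2\kappa)_++2\kappa x-x^2\le\max\{\kappa^2,(E-\kappa)_+^2\}.$$

If $\pi(j)>r$, match $j$ with an index $i\le r$ outside the range of $\pi$. These two sets of indices have equal size. With $g=x_i\ge x$, the group is
$$2Ex-x^2+2\kappa g-g^2\le\kappa^2+\kappa E+E^2/2.$$
For $E\le\kappa$, this follows from the bound $E^2+\kappa^2$. For $E\ge\kappa$, it follows from $2Ex+2\kappa g\le(E+\kappa)(x+g)$.

The unused terms $-x_i^2$ are nonpositive. Thus (13) follows once we show, for all $a>0$ and with $E=E(a)$, $E'=E(a/2)$, that
$$\max\big\{(E-\kappa)_+^2,\ \kappa^2+\kappa E+E^2/2\big\}+4\kappa E'+2a-a^2\le1-2\beta+(1-\kappa)^2.\tag{15}$$

**Step 3: The scalar inequality.** For fixed $a$, both $E$ and $E'$ are nonnegative convex functions of $\beta$. The left side of (15) is therefore convex in $\beta$, while the right side is affine. It suffices to check $\beta=0$ and $\beta=1/4$.

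For the second entry of the maximum, the left side minus the right side increases with $\kappa$. That case therefore reduces to
$$Q:=E^2/2+E/6+2E'/3-(a-1)^2\le2/3-2\beta.\tag{16}$$

*Case $\beta=0$.* For the first entry, the left side of (15) minus the right side is at most
$$2\kappa\big(\sqrt{4+a^2}-\sqrt{1+a^2}\big)-2\big(\sqrt{1+a^2}-a\big)\le(6\kappa-2)\big(\sqrt{1+a^2}-a\big)\le0.$$
For (16), use $E^2=a^2-2E$, $E'\le E/2$ and $E\ge(4a-2)/5$. These give
$$Q\le-a^2/2+8a/5-4/5\le12/25<2/3.$$

*Case $\beta=1/4$, $a\le1$.* Here $E\le1/4$ and $E'=0$. For the first entry, the left side of (15) is at most $17/16<1/2+25/36$. Also $Q\le7/96<1/6$.

*Case $\beta=1/4$, $a\ge1$.* Put $b=a-1$, so that $E=b+1/(4a)$ and $E'=b^2/(2a)$. For the first entry, the left side minus the right side is at most
$$\frac{3\kappa-1}{2a}+\frac1{16a^2}<0.$$
For (16), use $1/a^2\le1/a\le1-b+b^2$ to get
$$Q=\frac{b-b^2}2-\frac1{12}+\frac1{8a}+\frac1{32a^2}\le\frac{11}{32}(b-b^2)+\frac7{96}\le\frac{61}{384}<\frac16.$$
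This proves (15). ∎

### C. Proof of Lemma 4

Since $\mathbb E\|U^TGV\|_2^2=r^2=o(rt^2)$, Markov's inequality gives the first claim.

For fixed $\tau_1,\tau_2\in[0,1]$, Fact 2 gives
$$\mathbb E\sup_{s_1\le\tau_1,\ s_2\le\tau_2}p^TGq\le\tau_1\sqrt{n_1}+\tau_2\sqrt{n_2}+2\sqrt r.$$
Apply concentration on a finite grid of mesh at most $\eta^2/2$, and use $\|U^TGV\|=o(t)$. With high probability, all unit $p,q$ satisfy
$$p^TG^\circ q\le s_1\sqrt{n_1}+s_2\sqrt{n_2}+\eta^2t.$$
This proves the second claim when $s_1+s_2\ge\eta$.

When $s_1+s_2<\eta$, use the blocks from the proof of Theorem 3(b):
$$p^TG^\circ q\le s_1\|G_{21}\|+s_2\|G_{12}\|+s_1s_2\|G_{22}\|.$$
By Fact 2, with high probability these norms are at most $\sqrt{n_1}+\eta t/2$, $\sqrt{n_2}+\eta t/2$ and $2t$, respectively. Finally, $s_1s_2\le\eta(s_1+s_2)/4$. ∎
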